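# Uniform Quadratic Convergence of Newton's Method for a Minimization Problem in Impulse Noise Removal

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two-phase methods for impulse noise restore each suspect pixel by solving a scalar equation built from an edge-preserving potential and the neighboring gray levels. For four equally weighted neighbors and the potential $|t|^\alpha$, Chan, Ho and Nikolova found an initial guess from which Newton's method converges. In this paper, we construct initial guesses from which it converges quadratically from the first step, in exact arithmetic, with constants independent of the data, the number of neighbors, their positive weights and $\alpha$. For $|t|^\alpha$ with $1<\alpha\le2$, the guess is an explicit formula, and the $k$th error is at most $1.5\cdot0.4^{2^k}$ times the distance from the root to the nearest neighboring gray level. The other three potentials listed by those authors are also covered. One of them needs four extra function evaluations, and for $\log\cosh(t/\alpha)$ the error is measured relative to $\alpha$. We also show that, as $p=\alpha-1\to0$, the earlier guess needs $(1+o(1))\ln4/(p\ln(1/p))$ steps in the worst case to reach relative error $1/2$. The new guess needs at most one.

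## 1 Introduction

Impulse noise replaces the gray levels of some pixels by unrelated values and leaves the other pixels intact. The two-phase schemes of [7, 8] exploit this structure. A median-type filter first marks the suspect pixels. The marked pixels are then restored by the variational method of Nikolova [11], which combines an $\ell_1$ data-fitting term with an edge-preserving potential $\varphi_\alpha$. When the functional is minimized by relaxation, a scalar nonlinear equation has to be solved for each marked pixel in each sweep. Edges are kept best when $\varphi_\alpha$ is close to $|t|$. The equation is then close to a step function, and Newton's method is hard to start.

Chan, Ho and Nikolova [6] solved this starting problem for $\varphi_\alpha(t)=|t|^\alpha$ and four neighbors of equal weight. They gave an explicit initial guess and proved that Newton's method converges from it. Their theorem gives no bound on the number of steps, and the reported counts grow as $\alpha$ decreases. They suggest that other potentials can be treated similarly, but do not carry this out. Later work on the second phase includes Newton's method with continuation [5] and methods for the smooth functional obtained by deleting the data-fitting term [4]. For the related $p$-Laplace problem, a transformed Newton method was recently shown to converge globally and locally quadratically, with constants that deteriorate as the exponent tends to one [9]. These works concern the full system. We know of no bound for the scalar equations that is uniform in both the data and $\alpha$.

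A starting point from which the error decays like $2^{-2^k}$ is an approximate zero in the sense of Smale [13]. Explicit approximate zeros are known for some special equations, such as Kepler's equation [1]. For polynomials and certain other classes of functions, Renegar [12] and Ye [14] combine a binary search with Newton's method and reach accuracy $\epsilon$ on an interval of length $R$ in $O(\log\log(R/\epsilon))$ steps. In our problem the relevant length is the distance $\rho$ from the root to the nearest neighboring gray level. The ratio $R/\rho$ is unbounded, so a bound of this type for accuracy relative to $\rho$ would depend on the data.

Our main step is a formula that determines $\rho$ up to a fixed factor. It applies whenever $\varphi_\alpha''$ is positive and nonincreasing on $(0,\infty)$ and $t^\kappa\varphi_\alpha''(t)$ is nondecreasing for some $\kappa\ge1$. It uses the inverse functions of $\varphi_\alpha'$ and $\varphi_\alpha''$, which are elementary for the standard potentials. From it we obtain an initial guess such that
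$$|z^{(k)}-z^*|\le 2^{-2^k}\rho,\qquad k=0,1,2,\dots,$$
for any number of neighbors and any positive weights (Theorem 3). Once the nearest neighboring gray level is known, the number of further evaluations of the equation depends on $\kappa$ alone. For $|t|^\alpha$ the formula can be used with no further evaluation, and the bound becomes $1.5\cdot0.4^{2^k}\rho$. The potential $\log\cosh(t/\alpha)$ lies outside this class, and we give it a separate guess with error at most $2^{-2^k}\alpha/2$ (Theorem 5). Theorem 6 shows that the guess of [6] admits no bound that is uniform in $\alpha$.

We take from [6] the sign tests that find the nearest neighboring gray level, and from [12, 14] the use of a search on a logarithmic scale before Newton's method. Replacing groups of terms by a simple model is familiar from the secular equation [3]. Comparing Newton's map with that of an extremal function is Kantorovich's majorant principle [10].

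The paper is organized as follows. In §2 we recall the scalar equation and state our assumptions. The initial guesses and their convergence proofs are in §3. Iteration counts are compared in §4, and conclusions are drawn in §5.

## 2 Review of the Restoration Phase

### 2.1 The equation at a noise candidate

The edge-preserving potentials listed in [6] are
$$\varphi_\alpha(t)=|t|^\alpha,\qquad 1<\alpha\le2,\tag{1}$$
$$\varphi_\alpha(t)=1+|t|/\alpha-\ln(1+|t|/\alpha),\qquad\alpha>0,\tag{2}$$
$$\varphi_\alpha(t)=\ln\cosh(t/\alpha),\qquad\alpha>0,\tag{3}$$
$$\varphi_\alpha(t)=\sqrt{\alpha+t^2},\qquad\alpha>0.\tag{4}$$
Let $\beta>0$ be the regularization parameter. One sweep of the relaxation in [11] treats each marked pixel as follows.

**Algorithm A (Update of One Pixel)**

1. Subtract the observed gray level of the pixel from the current gray levels of its four neighbors. Call the results $d_1\le\dots\le d_4$.
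2. Compute $\xi=\beta\sum_j\varphi_\alpha'(-d_j)$. If $|\xi|\le1$, set $z=0$. Otherwise solve
$$\beta\sum_{j=1}^4\varphi'_\alpha(z-d_j)=\operatorname{sgn}(\xi).\tag{5}$$
3. The new gray level is the observed one plus $z$.

Evaluating (5) at $0$, $d_1$ and $d_4$ shows that its root lies in $(d_1,0)$ if $\xi>1$, and in $(0,d_4)$ if $\xi<-1$.

We study the more general equation
$$H(z)\equiv\sum_{j=1}^n w_jf(z-d_j)-c=0,\qquad f=\varphi'_\alpha,\tag{6}$$
with arbitrary $n\ge1$, $w_j>0$ and $c\in\mathbb R$. This includes larger weighted neighborhoods, and also the case $c=0$ that arises without the data-fitting term. We call the $d_j$ *knots*. Merging equal knots and adding their weights, we may assume $d_1<\dots<d_n$. The function $H$ is strictly increasing. We assume throughout that it has a zero $z^*$, as is the case for (5), and we put
$$\rho=\min_j|z^*-d_j|.$$
All statements refer to exact arithmetic.

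### 2.2 A class of potentials

For $\kappa>0$ we use the following condition.

**Condition (A$_\kappa$).** *The function $f$ is odd and continuous on $\mathbb R$. On $(0,\infty)$ it is differentiable, $f'$ is positive and nonincreasing, and $t^\kappa f'(t)$ is nondecreasing.*

The condition gets weaker as $\kappa$ grows. It implies that $f'$ is continuous on $(0,\infty)$ and that
$$(t/s)^\kappa f'(t)\le f'(s)\le f'(t),\qquad tf'(t)\le f(t),\qquad 0<t\le s.\tag{7}$$
Table 1 shows that (1), (2) and (4) satisfy it with a $\kappa$ independent of $\alpha$. For (1) with $\alpha<2$ it also holds with $\kappa=2-\alpha$.

| $\varphi_\alpha$ | $f(t)$ | $f'(t)$ | $\kappa$ | $f^{-1}(v)$ | $(f')^{-1}(v)$ |
|---|---|---|---|---|---|
| (1) | $\alpha t^{\alpha-1}$ | $\alpha(\alpha-1)t^{\alpha-2}$ | 1 | $(v/\alpha)^{1/(\alpha-1)}$ | $(\alpha(\alpha-1)/v)^{1/(2-\alpha)}$ |
| (2) | $\dfrac{t}{\alpha(\alpha+t)}$ | $(\alpha+t)^{-2}$ | 2 | $\dfrac{\alpha^2v}{1-\alpha v}$ | $v^{-1/2}-\alpha$ |
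| (4) | $\dfrac{t}{\sqrt{\alpha+t^2}}$ | $\alpha(\alpha+t^2)^{-3/2}$ | 3 | $v\sqrt{\dfrac{\alpha}{1-v^2}}$ | $\sqrt{(\alpha/v)^{2/3}-\alpha}$ |

Table 1: Derivatives and inverses for $t>0$. For (1) with $\alpha=2$, $f'$ is constant and its inverse is not needed.

## 3 Algorithm for Solving (6)

A binary search on the signs of $H(d_j)$ takes at most $\lceil\log_2(n+1)\rceil$ evaluations. It either finds that $z^*$ is a knot, or finds the open interval between knots, possibly unbounded, that contains $z^*$. We assume the latter, so $\rho>0$. If the interval is bounded, the sign of $H$ at its midpoint tells us which end is nearer to $z^*$.

Let $d$ be a knot nearest to $z^*$, let $\sigma=\operatorname{sgn}(z^*-d)$, and put $G(t)=\sigma H(d+\sigma t)$. Since $f$ is odd,
$$G(t)=\sum_{j=1}^m u_jf(a_j+t)-\sum_l v_lf(b_l-t)-\sigma c.\tag{8}$$
Here $0=a_1<\dots<a_m$ are the distances from $d$ to the knots on the same side of $z^*$ as $d$. The $b_l>0$ are the distances from $d$ to the other knots, and $u_j,v_l$ are the corresponding weights. Let $L=\min_l b_l$, with $L=\infty$ if the second sum is empty. The zero of $G$ is $t^*=\rho$, and
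$$0<t^*\le L/2.\tag{9}$$
The substitution $z=d+\sigma t$ carries the Newton iterates of $G$ to those of $H$.

### 3.1 The initial guess

Knots much closer to $d$ than $t^*$ act like a single knot. Knots much farther away contribute an almost linear function. Since $t^*$ is unknown, we try every division of $a_1,\dots,a_m$ into near and far knots. For $1\le i\le m$, define
$$W_i=\sum_{j\le i}u_j,\qquad R_i=-G(0)+\sum_{j\le i}u_jf(a_j),\qquad B_i=\sum_{j>i}u_jf'(a_j)+\sum_lv_lf'(b_l-L/2),\tag{10}$$
and
$$y_i=\inf\{y>a_i:\ W_if'(y)\le B_i\}\in[a_i,\infty].\tag{11}$$
Thus $y_i$ is $a_i$, $\infty$ or $(f')^{-1}(B_i/W_i)$. If $y_i$ is finite, then $B_i>0$. Set
$$x_i=\begin{cases}f^{-1}(R_i/W_i)-a_i,&\text{if }y_i=\infty\text{ or }R_i\le W_if(y_i),\\[1mm] y_i-a_i+\dfrac{R_i-W_if(y_i)}{B_i},&\text{otherwise,}\end{cases}\qquad x=\max_{1\le i\le m}x_i.\tag{12}$$
With running sums, $x$ costs $O(n)$ arithmetic operations and evaluations of $f$, $f'$ and their inverses.

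**Lemma 1.** *Let (A$_\kappa$) hold with $\kappa\ge1$. Then every $x_i$ is well defined, and*
$$2^{-\kappa}t^*\le x\le2t^*.$$

*Proof.* Put
$$P_i=\sum_{j>i}u_j\,[f(a_j+t^*)-f(a_j)]+\sum_lv_l\,[f(b_l)-f(b_l-t^*)].$$
By (8) and (10), the equation $G(t^*)=0$ reads
$$R_i=\sum_{j\le i}u_jf(a_j+t^*)+P_i.\tag{13}$$
In particular $R_i>0$. For $t\ge0$, define the continuous, strictly increasing function
$$g_i(t)=W_if(a_i)+\int_0^t\max\{W_if'(a_i+s),\,B_i\}\,ds.$$
We have $g_i(t)\ge W_if(a_i+t)$ and $g_i(2t)\ge g_i(t)+B_it$. Also, the maximum in the integrand is at most the sum. Hence
$$g_i(t)\le W_if(a_i+t)+B_it\le g_i(2t).\tag{14}$$

We first prove the upper bound. Since $f'$ is nonincreasing and $t^*\le L/2$, we have $P_i\le B_it^*$. By (13) and (14),
$$R_i\le W_if(a_i+t^*)+B_it^*\le g_i(2t^*).$$
If $R_i\le g_i(0)=W_if(a_i)$, then the first line of (12) applies and gives $x_i\le0$. Otherwise $g_i(t)=R_i$ has a unique solution, which lies in $(0,2t^*]$. By (11), $g_i(t)=W_if(a_i+t)$ as long as $a_i+t\le y_i$, and afterwards $g_i$ is affine with slope $B_i$. So this solution is $x_i$. In both cases $x_i$ is well defined and $x_i\le2t^*$.

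For the lower bound, let $i$ be the largest index with $a_i\le t^*/2$. It exists because $a_1=0$. Put $\tau=2^{-\kappa}t^*\le t^*/2$. For $j>i$ we have $a_j>t^*/2$. So (7) and Jensen's inequality give
$$f(a_j+t^*)-f(a_j)\ge f'(a_j)\int_0^{t^*}\Big(1+\frac{2s}{t^*}\Big)^{-\kappa}ds\ge\tau f'(a_j).$$
Since $b_l-L/2\ge b_l/2$, (7) also gives
$$f(b_l)-f(b_l-t^*)\ge t^*f'(b_l)\ge\tau f'(b_l-L/2).$$
Thus $P_i\ge B_i\tau$. For $j\le i$ we have $a_j+t^*\ge t^*\ge a_i+\tau$. By (13) and (14),
$$R_i\ge W_if(a_i+\tau)+B_i\tau\ge g_i(\tau)>g_i(0).$$
Therefore $g_i(x_i)=R_i$ and $x_i\ge\tau$. $\square$

By Lemma 1, $t^*$ lies in $[\lambda,\Lambda]=[x/2,\,2^\kappa x]$. Fix an integer $q\ge0$. We evaluate the sign of $G(\sqrt{\lambda\Lambda})$ and replace one endpoint by $\sqrt{\lambda\Lambda}$ so that $t^*$ stays in the interval. After doing this $q$ times, we set
$$t^{(0)}=\frac{2\lambda\Lambda}{\lambda+\Lambda},\qquad z^{(0)}=d+\sigma t^{(0)}.\tag{15}$$
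For $q=0$, this is $t^{(0)}=4x/5$ when $\kappa=1$ and $t^{(0)}=8x/9$ when $\kappa=2$.

Write $r(t)=|t-t^*|/t^*$ for the relative error. The final interval has $\ln(\Lambda/\lambda)=2^{-q}(\kappa+1)\ln2$, so
$$r(t^{(0)})\le\frac{\Lambda-\lambda}{\Lambda+\lambda}=\tanh\Big(\frac{(\kappa+1)\ln2}{2^{q+1}}\Big).\tag{16}$$

### 3.2 Convergence

Let $N(t)=t-G(t)/G'(t)$ for $0<t<L$, and define
$$E_\kappa(s)=\int_s^1\big(1-(s/y)^\kappa\big)\,dy,\qquad s>0.$$
We need the following facts.

F1. $E_\kappa(s)\ge0$, and $E_\kappa(s)$ is nondecreasing in $\kappa$. Both are seen by treating $s<1$ and $s>1$ separately.

F2. $E_1(s)=1-s+s\ln s$, and $E_\kappa(s)=1-(s^\kappa-\kappa s)/(1-\kappa)$ for $\kappa\ne1$. In particular $E_2(s)=(1-s)^2$.

F3. $E_\kappa(1)=E_\kappa'(1)=0$ and $E_\kappa''(s)=\kappa s^{\kappa-2}$.

**Lemma 2.** *Let (A$_\kappa$) hold. For $0<t<L$,*
$$-t^*E_\kappa\Big(\frac t{t^*}\Big)\le N(t)-t^*\le(L-t^*)\,E_\kappa\Big(\frac{L-t}{L-t^*}\Big),\tag{17}$$
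*where the right side is read as $0$ if $L=\infty$. Moreover, suppose that $\eta<1$ and that $E_\kappa(1+h)\le Ch^2$ for $|h|\le\eta$. If $r(t)\le\eta$, then $0<t<L$ and $r(N(t))\le C\,r(t)^2$.*

*Proof.* On $(0,L)$ we have $G'(t)=\sum_ju_jf'(a_j+t)+\sum_lv_lf'(b_l-t)>0$. Each $f'(b_l-t)$ is nondecreasing in $t$, and so is
$$t^\kappa f'(a_j+t)=\Big(\frac t{a_j+t}\Big)^\kappa(a_j+t)^\kappa f'(a_j+t).$$
Hence $t^\kappa G'(t)$ is nondecreasing. In the same way, since $b_l\ge L$, the function $(L-t)^\kappa G'(t)$ is nonincreasing when $L<\infty$. Consequently, for $s\ge t$ in $(0,L)$,
$$\Big(\frac ts\Big)^\kappa\le\frac{G'(s)}{G'(t)}\le\Big(\frac{L-t}{L-s}\Big)^\kappa.\tag{18}$$
For $s\le t$ both inequalities are reversed. If $L=\infty$, then $G'$ is nonincreasing and the right side of (18) is replaced by $1$.

Since $G(t^*)=0$,
$$N(t)-t^*=\int_t^{t^*}\Big(\frac{G'(s)}{G'(t)}-1\Big)ds.\tag{19}$$
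Insert (18) into (19). When $t>t^*$, the reversal of (18) is compensated by the orientation of the integral. The substitutions $y=s/t^*$ and $y=(L-s)/(L-t^*)$ now give (17).

Finally, let $r(t)\le\eta<1$. Then $0<t<2t^*\le L$. By (9) we have $L-t^*\ge t^*$, so both arguments of $E_\kappa$ in (17) are within $\eta$ of $1$. Both bounds in (17) are therefore at most $C(t-t^*)^2/t^*$ in absolute value. $\square$

**Theorem 3.** *Let $f$ satisfy (A$_\kappa$) with $\kappa\ge1$, and let (6) have a zero $z^*$ that is not a knot. Let*
$$z^{(k+1)}=z^{(k)}-\frac{H(z^{(k)})}{H'(z^{(k)})},$$
*with $z^{(0)}$ given by (15). In each case below the iterates are well defined, and the bounds hold for all $k\ge0$, whatever the number of knots, their positions, the positive weights and $c$.*

(i) *If $2^q\ge\kappa(\kappa+1)\ln2$, then*
$$|z^{(k)}-z^*|\le\frac{2^{-2^k}}{\kappa}\,\rho,\qquad|H(z^{(k)})|\le2^{1-2^k}\sum_{j=1}^nw_j|f(z^*-d_j)|.$$
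*For the potentials (1), (2) and (4), one can take $q=1$, $3$ and $4$ respectively, for every admissible $\alpha$.*

(ii) *If $\kappa=1$ and $q=0$, then*
$$|z^{(k)}-z^*|\le\tfrac32\big(\tfrac25\big)^{2^k}\rho.$$
*This applies to $|t|^\alpha$ for every $1<\alpha\le2$.*

(iii) *If $\kappa=2$ and $q=0$, then $|z^{(k)}-z^*|\le(7/9)^{2^k}\rho$. This applies to (2) for every $\alpha>0$.*

*Proof.* Put $r_k=|z^{(k)}-z^*|/\rho=r(t^{(k)})$. Suppose that $C$ and $\eta$ are as in Lemma 2, that $C\eta<1$, and that $r_0\le\eta$. By induction the iterates are well defined, $r_k\le\eta$, and
$$r_k\le C^{-1}(C\eta)^{2^k}.\tag{20}$$
It remains to choose $C$ and $\eta$.

(i) Take $C=\kappa$ and $\eta=1/(2\kappa)$. Since $\tanh u\le u$ for $u\ge0$, (16) gives $r_0\le\eta$. If $\kappa\le2$, then $E_\kappa(1+h)\le h^2\le\kappa h^2$ by F1 and F2. If $\kappa>2$, then for $|s-1|\le\eta$,
$$E_\kappa''(s)\le\kappa\big(1+1/(2\kappa)\big)^{\kappa-2}\le\kappa e^{1/2}<2\kappa.$$
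So F3 gives $E_\kappa(1+h)\le\kappa h^2$ again. Now (20) is the first bound.

For the second bound, put $\delta_j=|z^*-d_j|\ge\rho$. If $|z-z^*|\le\eta\rho$, then $|z-d_j|\ge(1-\eta)\delta_j$. By (7) and Bernoulli's inequality,
$$H'(z)\le(1-\eta)^{-\kappa}H'(z^*)\le2H'(z^*).$$
Hence, using (7) once more,
$$|H(z^{(k)})|\le2r_k\,\rho H'(z^*)\le2r_k\sum_jw_j\delta_jf'(\delta_j)\le2r_k\sum_jw_jf(\delta_j).$$

(ii) Here $\Lambda/\lambda=4$, so $r_0\le\eta=3/5$. The expansion $E_1(1+h)=\sum_{j\ge2}(-h)^j/(j(j-1))$ shows that, for $0<|h|\le3/5$,
$$\frac{E_1(1+h)}{h^2}\le\frac{E_1(2/5)}{(3/5)^2}=0.648\ldots<\frac23.$$
Take $C=2/3$ in (20).

(iii) Here $\Lambda/\lambda=8$, so $r_0\le\eta=7/9$. By F2 we can take $C=1$. $\square$

The residual bound in (i) is worth having when $f$ is nearly a step function, because a small absolute error in $z$ then says little about $H(z)$.

Lemma 2 also gives a domain of convergence for the power potential.

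**Corollary 4.** *Let $\varphi_\alpha(t)=|t|^\alpha$ with $1<\alpha<2$, and let $\gamma=(2-\alpha)^{-1/(\alpha-1)}$, so that $\gamma>e$. For any knots and positive weights with $\rho>0$, Newton's method converges to $z^*$ from $d+\sigma t$ whenever $0<t<\min\{L,\gamma\rho\}$. The constant $\gamma$ cannot be increased.*

*Proof.* If $0<t<2t^*$, then $r(t)<1$. Lemma 2 with $\kappa=2$ and $C=1$ gives convergence.

Now let $2t^*\le t<\min\{L,\gamma t^*\}$, and put $s=t/t^*$. Since $G(t)>0$, we have $N(t)<t$. By (17) and F2 with $\kappa=2-\alpha$,
$$N(t)\ge t^*\,\frac{s^\kappa-\kappa s}{1-\kappa}>0.$$
So the iterates decrease and stay positive until they enter $(0,2t^*)$. They must enter it, since otherwise they would converge to a second zero of $G$.

If all the knots coincide, the lower bound in (17) is an equality. Then $N(\gamma t^*)=0$, where $G$ is not differentiable. $\square$

The initial guess of [6] satisfies $0<t^{(0)}\le t^*$; see (24) below. Corollary 4 therefore contains the convergence theorem of [6].

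### 3.3 The potential $\ln\cosh(t/\alpha)$

For (3) we have $f(t)=\alpha^{-1}\tanh(t/\alpha)$. Here $f'$ decays exponentially, so (A$_\kappa$) fails for every $\kappa$. The natural unit of length is $\alpha$ rather than $\rho$.

The binary search gives the sets $J_-=\{j:d_j<z^*\}$ and $J_+=\{j:d_j>z^*\}$. Put
$$A_-=\sum_{j\in J_-}w_je^{2d_j/\alpha},\qquad A_+=\sum_{j\in J_+}w_je^{-2d_j/\alpha},\qquad A_0=\sum_{j\in J_-}w_j-\sum_{j\in J_+}w_j-\alpha c.$$

**Theorem 5.** *Let $\varphi_\alpha$ be given by (3), and let (6) have a zero $z^*$ that is not a knot. Then*
$$\sqrt2\,A_+Y^2+A_0Y-\sqrt2\,A_-=0\tag{21}$$
*has exactly one positive root $Y$. Newton's method started at $z^{(0)}=\frac\alpha2\ln Y$ satisfies*
$$|z^{(k)}-z^*|\le\frac\alpha2\,2^{-2^k},\qquad k\ge0.$$

*Proof.* For $s\ge0$ we have $1-\tanh(s/\alpha)=2/(1+e^{2s/\alpha})$, and so
$$e^{-2s/\alpha}\le1-\tanh(s/\alpha)\le2e^{-2s/\alpha}.\tag{22}$$
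Consider the strictly increasing function
$$M(z)=A_0-\sqrt2\,A_-e^{-2z/\alpha}+\sqrt2\,A_+e^{2z/\alpha},$$
and let $\delta=\frac\alpha4\ln2$, so that $e^{2\delta/\alpha}=\sqrt2$. Applying (22) with $s=|z^*-d_j|$ to each term of $\alpha H(z^*)=0$, we get
$$M(z^*-\delta)=A_0-2A_-e^{-2z^*/\alpha}+A_+e^{2z^*/\alpha}\le0,$$
$$M(z^*+\delta)=A_0-A_-e^{-2z^*/\alpha}+2A_+e^{2z^*/\alpha}\ge0.$$
Thus $M$ has exactly one zero, and it lies within $\delta$ of $z^*$. With $Y=e^{2z/\alpha}$, the equation $M(z)=0$ is (21). Hence $|z^{(0)}-z^*|\le\delta$.

We finish with an argument familiar from logistic regression [2]. Since $|f''|\le(2/\alpha)f'$ on $\mathbb R$, we have $|\ln(H'(s)/H'(z))|\le2|s-z|/\alpha$. Put $\epsilon_k=2|z^{(k)}-z^*|/\alpha$. The identity (19), applied to $H$, gives
$$\epsilon_{k+1}\le e^{\epsilon_k}-1-\epsilon_k\le\epsilon_k^2\qquad\text{whenever }\epsilon_k\le1.$$
Since $\epsilon_0\le\frac12\ln2<\frac12$, the bound follows. $\square$

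The results of this section give the following solver.

**Algorithm B (Newton's Solver for (6))**

1. Locate $z^*$ among the knots by binary search. Stop if a zero of $H$ is met.
2. For the potential (3), take $z^{(0)}$ from Theorem 5 and go to Step 5.
3. Find $d$ and $\sigma$, using the sign of $H$ at the midpoint if the interval is bounded. Compute $x$ from (10)–(12).
4. Take $z^{(0)}=d+\frac45\sigma x$ for (1) and $z^{(0)}=d+\frac89\sigma x$ for (2). For (4), use (15) with $\kappa=3$ and $q=4$. For any other potential satisfying (A$_\kappa$), use (15) with $q$ as in Theorem 3(i).
5. Apply Newton's method for the number of steps prescribed by Theorem 3 or Theorem 5.

## 4 Iteration Counts

We now compare the two initial guesses for equation (5) with $\varphi_\alpha(t)=|t|^\alpha$. The numbers in this section are proved bounds, not results of experiments. Put $p=\alpha-1\in(0,1)$. In our notation, the guess of [6] is $d+\sigma\varepsilon$, where
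$$\varepsilon=\Big(\frac{|H(d)|}{4\alpha\beta}\Big)^{1/p}.\tag{23}$$
Starting from it, consider the first $k$ with $|z^{(k)}-z^*|\le\rho/2$. Let $K(\alpha)$ be the supremum of this $k$ over all $\beta>0$ and all equations (5) with $\rho>0$.

**Theorem 6.** *For $1<\alpha<2$,*
$$K(\alpha)\ge\frac{p^{-1}\ln4-3-\ln2}{\ln(1+4/p)}.$$
*As $\alpha\to1$,*
$$K(\alpha)=(1+o(1))\,\frac{\ln4}{p\ln(1/p)}.$$

*Proof.* Write $w=\alpha\beta$. The function $t^p$ is subadditive, and the knot $d$ itself contributes at least $wt^p$ to $G(t)-G(0)$. Hence, as in [6, Lemma 1],
$$w(t^*)^p\le G(t^*)-G(0)=|H(d)|\le4w(t^*)^p.$$
That is,
$$4^{-1/p}t^*\le\varepsilon\le t^*.\tag{24}$$

For the lower bound, take $(d_1,\dots,d_4)=(-6,-6,-3,0)$ and $w=(2\cdot4^p+1-2^p)^{-1}$. With $c=1$ we have $H(-2)=0$. So $H(0)>0$, which means $\xi>1$, and the equation does occur in Algorithm A. Here $d=-3$ and $t^*=1$, and
$$|H(d)|/w=1+2(4^p-3^p)+(3^p-2^p)\le1+3p.$$
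Therefore $\varepsilon\le e^34^{-1/p}$. For $\varepsilon\le t<1$, we have
$$0<-G(t)\le|H(d)|=4w\varepsilon^p\le4wt^p,\qquad G'(t)\ge wpt^{p-1}.$$
Thus $t<N(t)\le(1+4/p)t$. If $k$ is the first index with $t^{(k)}\ge1/2$, it follows that
$$\tfrac12\le e^34^{-1/p}(1+4/p)^k.$$
This is the lower bound.

For the upper bound, consider arbitrary data and let $0<t<t^*/2$. By F3, $E_1(1+h)\le h^2/2$ for $h\ge0$. So (17) with $\kappa=1$, together with (9), gives
$$t\big(1+\ln(t^*/t)\big)\le N(t)\le\tfrac32t^*.$$
Hence the first iterate with $t^{(k)}\ge t^*/2$ has relative error at most $1/2$. Before that, the numbers $\ell_k=\ln(t^*/t^{(k)})$ satisfy $\ell_k>\ln2$ and
$$\ell_{k+1}\le\ell_k-\ln(1+\ell_k).$$
By (24), $\ell_0\le T\equiv p^{-1}\ln4$. Put $T'=T/(\ln T)^2$. At most $1+T/\ln(1+T')$ of these indices have $\ell_k>T'$. At most $1+2T'$ have $\ell_k\le T'$, because $\ln(1+\ln2)>1/2$. The total is $(1+o(1))T/\ln T$, which matches the lower bound. $\square$

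| $\alpha$ | guess (23), worst case | guess $d+\frac45\sigma x$, all data |
|---|---|---|
| 1.01 | at least 23 | at most 1 |
| 1.001 | at least 167 | at most 1 |
| 1.0001 | at least 1308 | at most 1 |

Table 2: Newton steps needed to reach error $\rho/2$.

| $k$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| error$/\rho$ at most | $0.24$ | $3.9\times10^{-2}$ | $9.9\times10^{-4}$ | $6.5\times10^{-7}$ | $2.8\times10^{-13}$ |

Table 3: The bound of Theorem 3(ii), valid for all $1<\alpha\le2$.

Suppose that the gray levels entering Algorithm A lie in $[0,255]$. Then $\rho\le255$, and by Table 3 four Newton steps always give an error below $1.7\times10^{-4}$. For comparison, the experiments in [6] use the tolerance $5\times10^{-4}$ and report up to 5, 6 and 9 steps for $\alpha=1.3$, $1.2$ and $1.1$. The new guess needs no more evaluations of $H$ than (23). Its extra cost is the computation of at most four numbers $x_i$.

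## 5 Conclusions

We have constructed initial guesses for the scalar equations of two-phase impulse noise removal, for any number of positively weighted neighbors. From these guesses, Newton's method reaches error $\epsilon\rho$ in $\log_2\log_2(1/\epsilon)+O(1)$ steps for the potentials (1), (2) and (4), and error $\epsilon\alpha$ in the same number of steps for (3). The constants are independent of the data and of $\alpha$. For the earlier guess, the worst-case number of steps tends to infinity as $\alpha\to1$, at the rate given in Theorem 6. Our bounds concern the scalar solves in exact arithmetic. They do not address rounding errors or the number of outer relaxation sweeps.

## References

[1] M. Avendaño, V. Martín-Molina, and J. Ortigas-Galindo, "Solving Kepler's equation via Smale's α-theory," arXiv:1401.4681, 2014.

[2] F. Bach, "Self-concordant analysis for logistic regression," *Electronic Journal of Statistics*, 4 (2010), pp. 384–414.

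[3] J. R. Bunch, C. P. Nielsen, and D. C. Sorensen, "Rank-one modification of the symmetric eigenproblem," *Numerische Mathematik*, 31 (1978), pp. 31–48.

[4] J.-F. Cai, R. H. Chan, and C. Di Fiore, "Minimization of a detail-preserving regularization functional for impulse noise removal," *Journal of Mathematical Imaging and Vision*, 29 (2007), pp. 79–91.

[5] R. H. Chan, C.-W. Ho, C.-Y. Leung, and M. Nikolova, "Minimization of detail-preserving regularization functional by Newton's method with continuation," *Proceedings of the IEEE International Conference on Image Processing*, 2005.

[6] R. H. Chan, C.-W. Ho, and M. Nikolova, "Convergence of Newton's method for a minimization problem in impulse noise removal," *Journal of Computational Mathematics*, 22 (2004), pp. 168–177.

[7] R. H. Chan, C.-W. Ho, and M. Nikolova, "Salt-and-pepper noise removal by median-type noise detectors and detail-preserving regularization," *IEEE Transactions on Image Processing*, 14 (2005), pp. 1479–1485.

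[8] R. H. Chan, C. Hu, and M. Nikolova, "An iterative procedure for removing random-valued impulse noise," *IEEE Signal Processing Letters*, 11 (2004), pp. 921–924.

[9] G. G. De Diego, F. Garcia, G. Stadler, and K. Wang, "Transform before linearizing: robust Newton methods for singular $p$-Laplace and $p$-Stokes equations," arXiv:2609.12241, 2026.

[10] L. V. Kantorovich and G. P. Akilov, *Functional Analysis*, 2nd ed. Oxford: Pergamon Press, 1982.

[11] M. Nikolova, "A variational approach to remove outliers and impulse noise," *Journal of Mathematical Imaging and Vision*, 20 (2004), pp. 99–120.

[12] J. Renegar, "On the worst-case arithmetic complexity of approximating zeros of polynomials," *Journal of Complexity*, 3 (1987), pp. 90–113.

[13] S. Smale, "Newton's method estimates from data at one point," in *The Merging of Disciplines: New Directions in Pure, Applied, and Computational Mathematics*, New York: Springer, 1986, pp. 185–196.

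[14] Y. Ye, "Combining binary search and Newton's method to compute real roots for a class of real functions," *Journal of Complexity*, 10 (1994), pp. 271–280.
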